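# Learning from Weakly Correlated Examples Is Statistical Query Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what can be learned when the training examples are assumed to be only weakly correlated, in the sense of maximal correlation, or only $k$-wise independent. For a known input distribution, we show that the answer is Kearns's statistical query (SQ) model. For every concept class and every fixed $k\ge2$, three quantities are polynomially equivalent: the SQ complexity, the sample complexity under bounded maximal correlation, and the sample complexity under exact $k$-wise independence. The learner sees all the data and has unlimited computation. Thus SQ lower bounds become information-theoretic lower bounds. For example, polynomial-size decision trees require superpolynomially many pairwise independent uniform examples. Our exponent is linear in $k$, which is optimal. We also prove an equivalence for agnostic learning and, under bounded maximal correlation, for distribution-free estimation of any functional on a finite domain.

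## 1 Introduction

Training data collected from networks, sensors and time series are rarely independent. For independent examples, the sample complexity of classification is determined by the VC dimension [1]. Comparable guarantees have been proved under $\beta$-mixing [2], [3], [4], for sparse dependency graphs [5], for networked examples [6], and under Dobrushin's condition [7], [8]. Each of these assumptions constrains the joint law of large groups of examples.

A classical measure of dependence that involves only pairs is the *maximal correlation* [9], the largest correlation between a function of one variable and a function of the other. Feizi et al. [10] extended it to many variables by choosing one function per variable and maximizing the sum of the correlations. We use their quantity for the complete graph, in the following normalization.

**Definition 1 (Weakly correlated sample).** A *sample from $P$* is a random vector $Z=(Z_1,\dots,Z_n)$ whose coordinates all have law $P$. Define
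$$\Lambda(Z)\triangleq\sup_{\phi_1,\dots,\phi_n}\ \frac1n\,\mathbb E\Big(\sum_{t=1}^n\phi_t(Z_t)\Big)^2,$$
where each $\phi_t(Z_t)$ has mean zero and variance at most one. The sample is *weakly correlated* if $\Lambda(Z)\le2$. It is *$k$-wise independent* if every set of at most $k$ coordinates is independent.

A pairwise independent sample has $\Lambda\le1$. A sample in which all pairs have maximal correlation at most $1/n$ has $\Lambda\le2$.

These assumptions suffice to estimate one mean at the usual rate [11]. What they allow for learning is much less clear. For a finite class $\mathcal C$ and even $k$, moment inequalities [12] give a bound of order $k|\mathcal C|^{2/k}$ examples at constant accuracy, in place of $\log|\mathcal C|$. For parities a loss is unavoidable, because $n$ pairwise independent points can lie in a subspace of dimension about $\log_2 n$. To our knowledge, no characterization was known of the classes that remain learnable from polynomially many examples.

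We show that, for a known input distribution, they are exactly the classes learnable from polynomially many statistical queries [13]. Earlier characterizations of the SQ model restrict the *learner*, through limited access to each example [14], local privacy [15], or limited communication [16]. Here the learner is unrestricted, and the labels may be noiseless. Feldman and Ghazi [17] study queries on $k$-tuples of independent examples. Brennan et al. [18] relate statistical dimension to tests of low degree in the examples. The latter is closest to our argument, but it too concerns a restricted family of procedures applied to independent data.

In Section 2, we formulate the problem and show that every SQ algorithm can be run on weakly correlated data. This direction is short.

In Section 3, we prove the converse, which is our main result. The proof has two new steps. From two possible targets we form a distribution that is nearly symmetric in them, and which on average resembles each of them. We then turn this approximate resemblance into exact $k$-wise independence, with no dependence on the size of the domain. We also treat agnostic learning.

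In Section 4, we prove a distribution-free equivalence for estimation problems, including estimation of the risks of all hypotheses in a class. In Section 5, we derive lower bounds for standard classes and show that our dependence on $k$ is optimal. Proofs are collected in Section 6.

## 2 Learning under a Correlation Bound

We write $Pf$ for the mean of $f$ under $P$, and $\mathrm{TV}$ for total variation distance. The letter $C$ denotes absolute constants.

### 2.1 Review of Statistical Queries

An SQ algorithm accesses a distribution $P$ on a domain $\mathcal Z$ through an oracle. It submits a function $f:\mathcal Z\to[-1,1]$ and receives an arbitrary number within a given *tolerance* of $Pf$. The algorithm may be randomized and adaptive. As is usual for SQ lower bounds [19], [20], we count queries and do not restrict running time.

### 2.2 Problem Formulation

An *estimation problem* consists of a family $\mathcal P$ of distributions on $\mathcal Z$ and a map $\theta$ from $\mathcal P$ to a pseudometric space $(\Theta,\Delta)$. An output $\hat\theta$ is *$\epsilon$-accurate for $P$* if $\Delta(\hat\theta,\theta(P))\le\epsilon$. We abbreviate $\Delta(\theta(P),\theta(P'))$ to $\Delta(P,P')$. Throughout, at least one of $\mathcal Z$ and $\mathcal P$ is finite.

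**Definition 2 (Complexities).**

- $n_{\rm MC}(\epsilon)$ is the least $n\ge1$ for which some randomized estimator is $\epsilon$-accurate with probability at least $9/10$, for every $P\in\mathcal P$ and every weakly correlated sample of size $n$ from $P$.
- $n_k(\epsilon)$ is defined in the same way for $k$-wise independent samples.
- $\mathrm{SQ}(\epsilon)$ is the least $q\ge1$ for which some algorithm with $q$ queries of tolerance $1/q$ is $\epsilon$-accurate with probability at least $19/20$, for every $P\in\mathcal P$ and every valid oracle.

The estimator is not told the joint law of the sample. For $k\ge2$ we have $n_k\le n_2\le n_{\rm MC}$.

**Definition 3 (Flat family).** For $B\ge2$, the family $\mathcal P$ is *$B$-flat* if there is a probability measure $\mu$ with $dP/d\mu\le B$ for all $P\in\mathcal P$.

PAC learning of a class $\mathcal C$ of functions $\mathcal X\to\{\pm1\}$ under a known input distribution $D$ is a $2$-flat estimation problem. Take $\mu=D\times\mathrm{Unif}\{\pm1\}$. The law $P_c$ of $(x,c(x))$ has density $1+yc(x)$. Let $\Theta$ consist of all classifiers, with $\theta(P_c)=c$ and $\Delta(h,c)=D(h\ne c)$. Improper learners are therefore allowed. Learning with label noise, and estimating the conditional mean of a binary label, are also $2$-flat.

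### 2.3 Simulating Statistical Queries

**Theorem 1.** An algorithm with $q$ adaptive queries of tolerance $\tau$ can be simulated from any sample $Z$ of size $n$, with failure probability at most
$$\frac q\tau\sqrt{\frac{\Lambda(Z)}n}.$$
In particular, $n_{\rm MC}(\epsilon)\le800\,\mathrm{SQ}(\epsilon)^4$.

*Proof.* See Section 6.1.

The simulation answers each query by a randomly rounded empirical mean. This device is due to Impagliazzo et al. [21], who used it for replicability on independent data. It preserves computational efficiency and applies to any task.

## 3 Learning with a Known Input Distribution

### 3.1 Relationship Between Sample Complexity and Query Complexity

**Theorem 2.** For every $B$-flat estimation problem and every $k\ge2$,
$$\mathrm{SQ}(4\epsilon)\le\big(B\,n_k(\epsilon)\big)^{Ck}.$$

*Proof.* See Section 6.5.

**Corollary 1.** For PAC learning of any class under a known input distribution, and every $k\ge2$,
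$$\tfrac12\,\mathrm{SQ}(4\epsilon)^{1/(Ck)}\ \le\ n_k(\epsilon)\ \le\ n_{\rm MC}(\epsilon)\ \le\ 800\,\mathrm{SQ}(\epsilon)^4 .$$

Neither the size of the class nor the size of the domain appears in these bounds. The following case shows the mechanism.

**Example 1.** Let $\mathcal C=\{\pm c_1,\dots,\pm c_M\}$, where $M\ge2$ and the $c_j$ are orthogonal under $D$. Given a target $c=\pm c_i$, choose $c'$ uniformly from $\{\pm c_j:j\ne i\}$. Then draw all inputs independently from $(1+cc')D$, which is $D$ conditioned on $c=c'$.

Each input has law $D$. The functions $cc_j$ are orthonormal, so by Bessel's inequality any two examples have maximal correlation at most $1/(M-1)$. Hence the sample is weakly correlated when $n\le M$.

The law of the labeled sample given $(c,c')$ is unchanged when $c$ and $c'$ are exchanged, and $\Delta(c,c')=1/2$. For a uniform target and $\epsilon<1/4$, every learner therefore fails with probability at least $1/2$. Thus $n_{\rm MC}(\epsilon)>M$, although $O(\log M)$ independent examples suffice.

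### 3.2 Hard Priors and Exact Independence

In general there need not be an orthogonal family, and we use priors instead. All priors are finitely supported.

**Definition 4.** A prior $\pi$ on $\mathcal P$ is *$\tau$-hard* if
$$\operatorname{Var}_{P\sim\pi}(Pf)\le\tau^2\qquad\text{for all }f:\mathcal Z\to[-1,1].$$
It is *$r$-spread* if it is the law of a uniformly chosen member of a random pair $(P,P')$ that always satisfies $\Delta(P,P')>r$.

By the triangle inequality, a $4\epsilon$-spread prior satisfies
$$\pi\{P:\Delta(P,P_0)>2\epsilon\}\ge\tfrac12\qquad\text{for every }P_0\in\mathcal P.\tag{1}$$

The next statement adapts Feldman's multiplicative-weights characterization of SQ complexity [20].

**Proposition 1.** Let $\mathcal P$ be $B$-flat and $0<\tau\le1$. If no prior is both $\tau$-hard and $4\epsilon$-spread, then $\mathrm{SQ}(4\epsilon)\le C\tau^{-4}\log B$.

*Proof.* See Section 6.2.

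Our main tool says that a mixture of independent samples with bounded densities and small second moments is close to an exactly $k$-wise independent sample.

**Theorem 3.** Let $R\ge2$ and $0<\delta\le1/10$. Let $J$ be a random index with finitely many values, and let $\nu_j$ be probability measures with $d\nu_j/dP\le R$. Suppose that
$$\mathbb E\,(\nu_Jf-Pf)^2\le\rho\,Pf^2\qquad\text{for all }f\in L^2(P),\tag{2}$$
where $\rho\le(nR/\delta)^{-14k}$. Then $\mathbb E\,\nu_J^{\otimes n}$ is within total variation distance $\delta$ of the law of a $k$-wise independent sample from $P$.

*Proof.* See Section 6.3.

For bits, Alon, Goldreich and Mansour [22] correct almost $k$-wise independence by mixing in a distribution that cancels the low-order terms. We use that correction after replacing the domain of each example by a small random pool. The pools remove the dependence on the alphabet.

**Proposition 2.** Let $\mathcal P$ be $B$-flat. Suppose that some $4\epsilon$-spread prior is $\tau$-hard with
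$$\tau\le(2\cdot10^4\,Bn^2)^{-16k}.$$
Then no estimator is $\epsilon$-accurate with probability $9/10$ on all $k$-wise independent samples of size $n$.

*Proof.* See Section 6.4.

### 3.3 Agnostic Learning

In agnostic learning, $\mathcal P$ consists of all distributions on $\mathcal X\times\{\pm1\}$ with input distribution $D$. The learner must output a classifier, not necessarily in $\mathcal C$, whose error exceeds the best error in $\mathcal C$ by at most $\epsilon$. This criterion is not a pseudometric, so it needs a separate argument. Denote the corresponding complexities by $n_k^{\rm ag}$ and $\mathrm{SQ}^{\rm ag}$.

**Theorem 4.** Let $\mathcal X$ be finite, $k\ge2$ and $0<\epsilon\le1/2$. Then
$$\mathrm{SQ}^{\rm ag}(8\epsilon)\le\epsilon^{-8}\,\big(2\,n_k^{\rm ag}(\epsilon^3/2)\big)^{Ck}.$$

*Proof.* See Section 6.6.

Together with Theorem 1, this shows that for fixed $k$ the three models also have the same agnostically learnable classes. Here learnable means with complexity polynomial in the size parameter and $1/\epsilon$.

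## 4 Distribution-Free Estimation

When the input distribution is unknown, the flatness parameter can be as large as $|\mathcal Z|$. For weakly correlated samples, convexity of the family reduces the cost to $\log|\mathcal Z|$.

**Theorem 5.** Let $2\le|\mathcal Z|<\infty$ and let $\mathcal P$ be convex. For every $\theta$,
$$\mathrm{SQ}(4\epsilon)\le C\,n_{\rm MC}(\epsilon)^4\log|\mathcal Z| .$$

*Proof.* See Section 6.7.

For example, let $\mathcal P$ contain all distributions on labeled examples. Let $\theta(P)$ list the risks of all hypotheses in a class, with the supremum metric. For independent data, uniform convergence solves this problem at a cost given by the VC dimension. For weakly correlated data, Theorems 1 and 5 show that the cost of the best estimator is given by the SQ complexity, up to polynomials and the description length $\log|\mathcal Z|$ of an example.

Some assumption such as flatness or convexity is needed. The next example uses lines over a finite field, whose SQ hardness appears in [20].

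**Proposition 3.** Let $p\ge23$ be prime. Let $\mathcal P$ consist of the uniform distributions on affine lines in $\mathbb F_p^2$, and let $\theta(P)$ be the line, with the discrete metric. For $\epsilon<1$, we have $n_{\rm MC}(\epsilon)\le40$ and $\mathrm{SQ}(\epsilon)\ge p^{1/3}/2$.

*Proof.* See Section 6.8.

## 5 Illustration on Standard Concept Classes

Corollary 1 converts any SQ lower bound for learning under a fixed input distribution into a sample complexity lower bound. For the orthogonal families of Blum et al. [19], we can state the result explicitly.

**Corollary 2.** Suppose that $\mathcal C$ contains $M\ge2$ concepts that are orthogonal under $D$, and let $\epsilon<1/8$. Then
$$n_k(\epsilon)>\tfrac1{200}M^{1/(64k)}.$$
If $\mathcal C$ consists of these concepts and $k$ is even, then $n_k(\epsilon)\le\lceil k(10M)^{2/k}\rceil$.

*Proof.* See Section 6.9.

Such a class has $\mathrm{SQ}=\Omega(M^{1/3})$ at any fixed accuracy below $1/2$ [19]. The upper bound therefore shows that the exponent in Theorem 2 must grow linearly with $k$.

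Under the uniform distribution on $\{\pm1\}^d$, distinct parities are orthogonal. Counting the parities in each class gives the following bounds at constant accuracy, up to a constant factor.

| Class | Independent examples, sufficient | $k$-wise independent examples, necessary |
|---|---|---|
| Parities | $d$ | $2^{\Omega(d/k)}$ |
| $s$-juntas | $2^s+s\log d$ | $\binom ds^{\Omega(1/k)}$ |
| Decision trees with $d$ leaves | $d\log d$ | $d^{\,\Omega((\log d)/k)}$ |
| DNF formulas with $d$ terms | $d^2$ | $d^{\,\Omega((\log d)/k)}$ |

The last two rows use the parities of $\lfloor\log_2d\rfloor$ variables.

## 6 Proofs

### 6.1 Proof of Theorem 1

Draw $U_1,\dots,U_q$ independently and uniformly from $[0,\tau)$. Let $P_n$ be the empirical measure. Answer the $s$-th query $f$ by rounding $P_nf$ to the nearest point of $U_s+\tau\mathbb Z$.

Compare this with an ideal run that uses the same randomness but rounds $Pf$. The ideal answers form a valid oracle. The $s$-th ideal query $f_s$ is independent of both $Z$ and $U_s$. Two numbers at distance $x$ are rounded differently with probability at most $x/\tau$. By Definition 1,
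$$\mathbb E|P_nf_s-Pf_s|\le\sqrt{\Lambda(Z)/n}.$$
The two runs coincide unless $P_nf_s$ and $Pf_s$ are rounded differently for some $s$. A union bound proves the first claim. With $\tau=1/q$, $\Lambda\le2$ and $n=800q^4$, the failure probability is at most $1/20$. ∎

### 6.2 Proof of Proposition 1

Call a pair $(P,P')$ *far* if $\Delta(P,P')>4\epsilon$. If there is no far pair, no query is needed.

Fix a distribution $\nu$ on $\mathcal Z$ and put $s(P,f)=(Pf-\nu f)^2$. Consider the game in which one player picks a far pair, the other picks a query, and the payoff is $\frac12(s(P,f)+s(P',f))$. A mean squared deviation is at least the variance. So, by assumption, every finite mixture of far pairs admits a query with expected payoff above $\tau^2$.

One of the players has finitely many strategies. Indeed, if $\mathcal Z$ is finite, convexity in $f$ lets us restrict to $f\in\{\pm1\}^{\mathcal Z}$. The minimax theorem gives a distribution $Q_\nu$ on queries whose expected payoff exceeds $\tau^2/2$ against every far pair. Hence
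$$V_\nu\triangleq\{P\in\mathcal P:\ \mathbb E_{f\sim Q_\nu}s(P,f)\le\tau^2/2\}$$
contains no far pair. Let $\theta_\nu$ be the value of $\theta$ at some member of $V_\nu$, or an arbitrary value if $V_\nu$ is empty. It is $4\epsilon$-accurate for every $P\in V_\nu$.

The algorithm starts at $\nu=\mu$ and performs $T$ steps. In each step it records $\theta_\nu$, draws $f\sim Q_\nu$, and obtains an answer $a$ with tolerance $\tau/8$. If $|a-\nu f|>\tau/4$, it replaces $\nu$ by
$$\nu'\propto e^{\sigma\tau f/8}\,\nu,\qquad\sigma=\operatorname{sign}(a-\nu f).$$
At the end it outputs a uniformly chosen record.

At an update, $\sigma(Pf-\nu f)>\tau/8$. By Hoeffding's lemma,
$$\mathrm{KL}(P\|\nu')-\mathrm{KL}(P\|\nu)\le-\frac\tau8\,\sigma(Pf-\nu f)+\frac{\tau^2}{128}\le-\frac{\tau^2}{128}.$$
Since $\mathrm{KL}(P\|\mu)\le\log B$, there are at most $128\tau^{-2}\log B$ updates.

Suppose that $P\notin V_\nu$. As $s\le4$, we have $s(P,f)>\tau^2/4$ with probability at least $\tau^2/16$, and this event forces an update. The expected number of steps with $P\notin V_\nu$ is therefore at most $2048\tau^{-4}\log B$. Taking $T=\lceil20\cdot2048\,\tau^{-4}\log B\rceil$ gives success probability at least $19/20$, and $1/T\le\tau/8$. ∎

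### 6.3 Proof of Theorem 3

We may assume $k\le n$. Write $d\nu_j/dP=1+g_j$, so that $Pg_j=0$, $-1\le g_j\le R-1$ and $Pg_j^2\le R$. Set
$$L=\frac{nR}\delta,\qquad\gamma=\frac\delta{8n},\qquad K=\lceil L^5\rceil,\qquad\beta=e^{-2K\gamma^2/R^2}\le e^{-L^3/32}.$$
We have $L\ge20$, $k\le L/20$ and $L^{-3}\le\delta^2/32$. It follows that
$$k(nR)^k\beta\le\frac{\delta^2}{32},\qquad n^k(4KR)^{k/2}\sqrt\rho\le L^{4k}L^{-7k}\le\frac{\delta^2}{32}.\tag{3}$$

**Step 1: Low-order moments are small.** Define $e_s(z_1,\dots,z_s)=\mathbb E_J\prod_{i=1}^sg_J(z_i)$. If $J'$ is an independent copy of $J$, then
$$\|e_s\|^2_{L^2(P^{\otimes s})}=\mathbb E\langle g_J,g_{J'}\rangle_P^s .$$
(This identity also underlies [18].) Applying (2) with $f=g_{j'}$ gives $\mathbb E\langle g_J,g_{J'}\rangle_P^2\le\rho R$. Since $|\langle g_j,g_{j'}\rangle_P|\le R$, we get $\|e_s\|^2\le\rho R^{s-1}$ for $s\ge2$. For $s=1$, (2) gives $\|e_1\|^2=\mathbb E\langle g_J,e_1\rangle_P\le\sqrt\rho\,\|e_1\|$. In all cases,
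$$\|e_s\|^2\le\rho R^s.\tag{4}$$

**Step 2: Sampling from pools.** Draw $Y=(Y_{t,a})$, for $t\in[n]$ and $a\in[K]$, independently from $P$ and independently of $J$. Define
$$\bar g_{t,j}=\frac1K\sum_ag_j(Y_{t,a}),\qquad h^0_{t,j}(a)=\frac{g_j(Y_{t,a})-\bar g_{t,j}}{1+\gamma},\qquad h_{t,j}=h^0_{t,j}\,\mathbf 1\{\bar g_{t,j}\le\gamma\}.$$
Then $\sum_ah_{t,j}(a)=0$, $h_{t,j}\ge-1$ and $|h^0_{t,j}|\le R$. By Hoeffding's inequality, $\mathbb P(\bar g_{t,j}>\gamma)\le\beta$.

Given $Y$ and $J=j$, draw independent indices $A_t$ with $\mathbb P(A_t=a)=(1+h_{t,j}(a))/K$. Put $W_t=Y_{t,A_t}$.

Given only $J=j$, the $W_t$ are independent and identically distributed. Since $Pg_j=0$, every bounded $f$ satisfies
$$\mathbb E\Big[\frac1K\sum_a\big(1+h^0_{t,j}(a)\big)f(Y_{t,a})\Big]=(1-\kappa)Pf+\kappa\,\nu_jf,\qquad\kappa=\frac{1-1/K}{1+\gamma}.$$
Replacing $h^0$ by $h$ changes the left side by at most $R\beta\|f\|_\infty$. So the conditional law of $W_t$ is within $\gamma+1/K+R\beta$ of $\nu_j$. By (3),
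$$\mathrm{TV}\big(\mathrm{Law}(W),\ \mathbb E\,\nu_J^{\otimes n}\big)\le n(\gamma+1/K+R\beta)\le\delta/2.\tag{5}$$

**Step 3: The indices are almost $k$-wise uniform.** Given $Y$, the density of $(A_1,\dots,A_n)$ with respect to the uniform distribution on $[K]^n$ is
$$F=1+\sum_{\emptyset\ne S\subseteq[n]}F_S,\qquad F_S(a)=\mathbb E_J\prod_{t\in S}h_{t,J}(a_t).$$
Each $F_S$ averages to zero over any one coordinate in $S$. Let $G=\sum_{1\le|S|\le k}F_S$.

Fix $S$ with $|S|=s\le k$, and define $F_S^0$ using $h^0$ in place of $h$. On expanding the product, $(1+\gamma)^sF_S^0(a)$ becomes a signed sum of $2^s$ averages of the numbers
$$e_s\big((Y_{t,b_t})_{t\in S}\big),\qquad b\in[K]^S.$$
Each of these $K^s$ tuples has law $P^{\otimes s}$. Bounding the maximum by the Euclidean norm and using (4),
$$\mathbb E\|F_S^0\|_\infty\le2^sK^{s/2}\|e_s\|\le(4KR)^{k/2}\sqrt\rho .$$
Moreover,
$$\|F_S-F_S^0\|_\infty\le R^s\sum_{t\in S}\mathbb P(\bar g_{t,J}>\gamma\mid Y),$$
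and the right side has mean at most $kR^k\beta$. There are at most $n^k$ sets $S$, so (3) gives $\mathbb E\|G\|_\infty\le\delta^2/16$. With $\alpha=\delta/4$, Markov's inequality yields
$$\mathbb P(\|G\|_\infty>\alpha)\le\delta/4.\tag{6}$$

**Step 4: Exact correction.** If $\|G\|_\infty\le\alpha$, define
$$F'=\frac{F+\alpha-G}{1+\alpha}=1+\frac1{1+\alpha}\sum_{|S|>k}F_S .$$
This is a density with $F'\ge F/(1+\alpha)$, so it is within $\alpha$ of $F$ in total variation. If $\|G\|_\infty>\alpha$, define $F'=1$.

Given $Y$, draw $A'$ from $F'$ and put $Z_t=Y_{t,A_t'}$. For every value of $Y$, any $k$ of the indices $A'_t$ are independent and uniform. These $k$ indices are therefore independent of $Y$, and the corresponding $Z_t$ have law $P^{\otimes k}$. So $Z$ is a $k$-wise independent sample from $P$.

By (6), the laws of $Z$ and $W$ are within $\alpha+\delta/4=\delta/2$. Adding (5) completes the proof. ∎

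### 6.4 Proof of Proposition 2

Suppose that such an estimator $\mathcal A$ exists. Index the support of the prior as $\{P_i\}$, with densities $p_i\le B$. Let $I$ and $J$ be independent draws from the prior. Put $\bar p=\mathbb Ep_I$ and $u_i=p_i-\bar p$.

Since $|u_i|\le B$, hardness applied to $f=u_i/B$ gives $\mathbb E\langle u_I,u_J\rangle_\mu^2\le B^2\tau^2$. The left side is the squared Hilbert–Schmidt norm of the operator $\mathbb E\,u_J\otimes u_J$. Hence
$$\mathbb E\langle u_J,f\rangle_\mu^2\le B\tau\,\mu f^2\qquad\text{for all }f\in L^2(\mu).\tag{7}$$

Set
$$\delta=\frac1{100},\qquad\eta=\frac\delta n,\qquad R=\frac{2B}\eta,\qquad L=\frac{nR}\delta=2\cdot10^4Bn^2,\qquad\rho=R^2\tau .$$
The assumption $\tau\le L^{-16k}$ gives $\rho\le L^{-14k}$. Define
$$w_j=\frac{u_j}{\bar p+\eta},\qquad m_{ij}=P_iw_j,\qquad g_{ij}=\frac{w_j-m_{ij}}{1+|m_{ij}|},\qquad\nu_{ij}=(1+g_{ij})P_i .$$
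We have $-1\le w_j\le B/\eta$, and so $-1\le g_{ij}\le B/\eta$. Also $P_ig_{ij}=0$. Thus $\nu_{ij}$ is a probability measure with $d\nu_{ij}/dP_i\le R$.

**Claim 1:** For each $i$, the family $(\nu_{iJ})$ satisfies (2) with center $P_i$.

By (7), every $f\in L^2(P_i)$ satisfies
$$\mathbb E\big(P_i(w_Jf)\big)^2=\mathbb E\Big\langle u_J,\frac{p_if}{\bar p+\eta}\Big\rangle_\mu^2\le\frac{B^2\tau}{\eta^2}P_if^2\le\rho\,P_if^2.\tag{8}$$
Since $|\nu_{ij}f-P_if|\le|P_i(w_j(f-P_if))|$, the claim follows. Taking $f=1$ in (8) also gives $\mathbb Em_{iJ}^2\le\rho$.

**Claim 2:** $\mathbb E\,\mathrm{TV}(\nu_{IJ}^{\otimes n},\nu_{JI}^{\otimes n})\le2\delta$.

We have $|g_{ij}-w_j|\le(1+|w_j|)|m_{ij}|\le R|m_{ij}|$, and
$$p_i(1+w_j)=\frac{p_ip_j}{\bar p+\eta}+\frac{\eta\,p_i}{\bar p+\eta}.$$
The last term, averaged over $i$, is pointwise at most $\eta$. Therefore
$$\mathbb E\,\Big\|\frac{d\nu_{IJ}}{d\mu}-\frac{p_Ip_J}{\bar p+\eta}\Big\|_{L^1(\mu)}\le\eta+R\sqrt\rho .$$
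The function $p_Ip_J/(\bar p+\eta)$ is symmetric in $I$ and $J$. Hence $\mathbb E\,\mathrm{TV}(\nu_{IJ},\nu_{JI})\le\eta+R\sqrt\rho$. Multiplying by $n$ proves the claim, because $n\eta=\delta$ and $nR\sqrt\rho\le\delta$.

Now draw $W\sim\nu_{IJ}^{\otimes n}$. Given $I=i$, Claim 1 and Theorem 3 show that the law of $W$ is within $\delta$ of that of a $k$-wise independent sample from $P_i$. So $\mathcal A(W)$ fails to be $\epsilon$-accurate for $P_I$ with probability at most $1/10+\delta$.

The same bound holds for $P_J$ when the data come from $\nu_{JI}^{\otimes n}$. By Claim 2, $\mathcal A(W)$ fails for $P_J$ with probability at most $1/10+3\delta$. Consequently,
$$\mathbb P\big(\Delta(P_I,P_J)>2\epsilon\big)\le\tfrac15+4\delta<\tfrac12,$$
which contradicts (1). ∎

### 6.5 Proof of Theorem 2

Let $n=n_k(\epsilon)$, which we may assume finite, and let $\tau=(2\cdot10^4Bn^2)^{-16k}$. By Proposition 2, no prior is both $\tau$-hard and $4\epsilon$-spread. Proposition 1 gives $\mathrm{SQ}(4\epsilon)\le C\tau^{-4}\log B$. Since $Bn\ge2$, this is at most $(Bn)^{C'k}$ for an absolute constant $C'$. ∎

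### 6.6 Proof of Theorem 4

For $\varphi:\mathcal X\to[-1,1]$, let $P_\varphi$ have density $1+y\varphi(x)$ with respect to $\mu=D\times\mathrm{Unif}\{\pm1\}$. Inner products are taken in $L^2(D)$. The error of a classifier $h$ under $P_\varphi$ is $(1-\langle\varphi,h\rangle)/2$.

Let $\theta(P)$ list the errors of all $c\in\mathcal C$, with the supremum metric. Minimizing a $4\epsilon$-accurate estimate of $\theta(P)$ gives excess error at most $8\epsilon$. Put
$$n=n_k^{\rm ag}(\epsilon^3/2),\qquad m=\lceil\epsilon^{-2}\rceil,\qquad\tau=\frac{(40n)^{-14k}}{2m}.$$
By Proposition 1, it suffices to rule out a $\tau$-hard, $4\epsilon$-spread prior.

Suppose that one exists, generated by a random pair $(P_\varphi,P_{\varphi'})$. Let $\xi=\pm(\varphi-\varphi')/2$, with the sign chosen so that $\max_{c\in\mathcal C}\langle\xi,c\rangle>4\epsilon$. Hardness applied to the query $yf(x)$ gives $\mathbb E\langle\xi,f\rangle^2\le\tau^2$ whenever $|f|\le1$. Let $\xi_1,\dots,\xi_m$ be independent copies of $\xi$. As in (7),
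$$\mathbb E\langle\xi_1,\xi_2\rangle^2\le\tau^2,\qquad\mathbb E\langle\xi,f\rangle^2\le\tau\|f\|^2\quad\text{for all }f.\tag{9}$$

Let $\nu=P_{(\xi_1+\dots+\xi_m)/m}$. Let $h$ be the learner's output on $n$ independent draws from $\nu$.

Condition on $\xi_1$ and put $P=P_{\xi_1/m}$. Its density is at least $1/2$, so $d\nu/dP\le4$. For $f$ on $\mathcal X\times\{\pm1\}$, let $f^\circ(x)=(f(x,1)-f(x,-1))/2$. By (9),
$$\mathbb E(\nu f-Pf)^2=\mathbb E\Big(\frac1m\sum_{j\ge2}\langle\xi_j,f^\circ\rangle\Big)^2\le\tau\,\mu f^2\le2\tau\,Pf^2 .$$
Theorem 3 applies with $R=4$ and $\delta=1/10$. So with probability at least $4/5$, the excess error of $h$ under $P$ is at most $\epsilon^3/2\le\epsilon/m$. On this event,
$$\langle\xi_1,h\rangle\ge\max_c\langle\xi_1,c\rangle-2\epsilon>2\epsilon .$$
By symmetry the same holds for each $\xi_j$, and hence
$$\mathbb E\sum_j\langle\xi_j,h\rangle^2\ge\tfrac45\cdot4\epsilon^2m>3 .$$

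On the other hand, $\|h\|=1$, so the sum is at most the largest eigenvalue of the Gram matrix of the $\xi_j$. That eigenvalue is at most $1+(\sum_{i\ne j}\langle\xi_i,\xi_j\rangle^2)^{1/2}$. By (9), its mean is at most $1+m\tau\le2$, a contradiction. ∎

### 6.7 Proof of Theorem 5

We use the little Grothendieck theorem [23, Section 5] in the following form. If $\mathcal Z$ is finite and $T$ is a linear map from $\mathbb R^{\mathcal Z}$ to a Hilbert space with $\|Tf\|\le\tau\|f\|_\infty$, then some probability measure $\lambda$ on $\mathcal Z$ satisfies $\|Tf\|^2\le2\tau^2\,\lambda f^2$ for all $f$.

Let $n=n_{\rm MC}(\epsilon)$ and $\tau=1/(9n)$. The family is $|\mathcal Z|$-flat with respect to the uniform measure. By Proposition 1, it suffices to rule out a $\tau$-hard, $4\epsilon$-spread prior $\pi$.

Suppose that one exists. Its mean $\bar P$ lies in $\mathcal P$ by convexity. Applying the theorem above to the map $f\mapsto(Pf-\bar Pf)_P\in L^2(\pi)$ gives a measure $\lambda$ with
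$$\operatorname{Var}_\pi(Pf)\le2\tau^2\,\lambda f^2.\tag{10}$$

Let $\eta=1/(20n)$ and $E=\{z:\eta\lambda(z)>\bar P(z)\}$, so that $\bar P(E)\le\eta$. Define $e(z)=1$ on $E$ and $e(z)=\eta$ elsewhere. Then $\eta\le\bar Pe\le2\eta$.

Draw $P\sim\pi$ and $W\sim P^{\otimes n}$. Independently for each $t$, with probability $e(W_t)$, replace $W_t$ by a fresh draw from $e\bar P/\bar Pe$. Call the result $Z$. This operation preserves $\bar P$, so $Z$ is a sample from $\bar P$. Also $\mathbb P(Z\ne W)\le2n\eta=1/10$.

For any $f$, we have $\mathbb E[f(Z_t)\mid P]=P\tilde f$, where
$$\tilde f=(1-e)f+e\,\frac{\bar P(ef)}{\bar Pe}.$$
Jensen's inequality gives $\tilde f^2\le(1-e)f^2+\bar Pf^2/\eta$. Since $\lambda\le\bar P/\eta$ outside $E$, it follows that $\lambda\tilde f^2\le2\bar Pf^2/\eta$. By (10),
$$\operatorname{Var}_\pi(P\tilde f)\le\frac{4\tau^2}\eta\,\bar Pf^2\le\frac{\bar Pf^2}n .$$
The coordinates of $Z$ are independent given $P$. By the Cauchy–Schwarz inequality, any two of them have maximal correlation at most $1/n$. So $Z$ is weakly correlated.

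Run the estimator on $Z$ and on $W$ with the same internal randomness. Its output on $Z$ is accurate for $\bar P$ with probability at least $9/10$. Its output on $W$ is accurate for $P$ with probability at least $9/10$. Hence $\Delta(P,\bar P)\le2\epsilon$ with probability at least $7/10$, which contradicts (1). ∎

### 6.8 Proof of Proposition 3

For a weakly correlated sample of size $n=40$,
$$\mathbb E\sum_zP_n(z)^2\le\sum_z\Big(P(z)^2+\frac{2P(z)}n\Big)=\frac1p+\frac2n\le\frac1{10}.$$
The sum equals one when all examples coincide. So with probability at least $9/10$ the sample contains two distinct points, and they determine the line.

Now choose the line uniformly. Two independent points on it coincide with probability $1/p$. Otherwise they form a uniform pair of distinct points of the plane, for which the values of any fixed function have nonpositive covariance. Thus $\operatorname{Var}(Pf)\le1/p$ for $|f|\le1$.

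Let the oracle return the average of $f$ over the plane whenever this answer is valid. Fix the algorithm's randomness, and consider the run in which all answers are of this kind. By Chebyshev's inequality, this run is valid for all but a fraction $q^3/p$ of the lines. Its output is correct for at most one line. Hence $q^3/p+1/(p^2+p)\ge19/20$, which gives $q\ge p^{1/3}/2$. ∎

### 6.9 Proof of Corollary 2

Take the uniform prior on the $M$ concepts. Distinct concepts are at distance $1/2>4\epsilon$, so the prior is $4\epsilon$-spread. With $f^\circ$ as in Section 6.6, we have $P_cf=\mu f+\langle c,f^\circ\rangle$. Bessel's inequality shows that the prior is $M^{-1/2}$-hard. Proposition 2 with $B=2$ rules out every $n$ with $M^{-1/2}\le(200n)^{-32k}$. This proves the lower bound.

For the upper bound, output any concept consistent with the sample. For $c'\ne c$, the signs $c(x_t)c'(x_t)$ are unbiased and $k$-wise independent. The $k$-th moment of their sum equals that for independent signs, which is at most $(kn)^{k/2}$. So $c'$ is consistent with probability at most $(k/n)^{k/2}$. A union bound over $c'$ finishes the proof. ∎

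## 7 Discussion and Conclusion

### 7.1 Other Learning Models

The converse results concern query complexity. They do not turn an efficient learner into an efficient SQ algorithm, and we have not optimized their numerical exponents. They also use the fact that the joint law is unknown. For a particular known design, fewer examples may suffice.

We have not characterized distribution-free realizable PAC learning. For that task, Theorem 1 shows that a distribution-free SQ algorithm is sufficient. Theorem 2 shows that an SQ algorithm for each fixed input distribution is necessary. Finding the exact condition remains open.

### 7.2 Conclusion

For a known input distribution, pairwise independence, $k$-wise independence for any fixed $k\ge2$, and bounded maximal correlation all make the same classes learnable from polynomially many examples. They are the classes with polynomial SQ complexity. Under these assumptions the SQ complexity takes the role that the VC dimension has for independent data, and SQ lower bounds apply to every learner.

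## References

[1] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, 1971.

[2] B. Yu, "Rates of convergence for empirical processes of stationary mixing sequences," *Ann. Probab.*, 1994.

[3] M. Mohri and A. Rostamizadeh, "Rademacher complexity bounds for non-i.i.d. processes," *NIPS*, 2008.

[4] N. Deb and D. Mukherjee, "Trade-off between dependence and complexity for nonparametric learning: an empirical process approach," arXiv:2401.08978.

[5] R.-R. Zhang and M.-R. Amini, "Generalization bounds for learning under graph-dependence: A survey," arXiv:2203.13534.

[6] Y. Wang, J. Ramon, and Z.-C. Guo, "Learning from networked examples," arXiv:1405.2600.

[7] Y. Dagan, C. Daskalakis, N. Dikkala, and S. Jayanti, "Learning from weakly dependent data under Dobrushin's condition," *COLT*, 2019.

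[8] "Uniform convergence and optimal agnostic learning under Dobrushin dependence," arXiv:2612.24970.

[9] A. Rényi, "On measures of dependence," *Acta Math. Acad. Sci. Hungar.*, 1959.

[10] S. Feizi, A. Makhdoumi, K. Duffy, M. Kellis, and M. Médard, "Network maximal correlation," arXiv:1606.04789.

[11] B. Chor and O. Goldreich, "On the power of two-point based sampling," *J. Complexity*, 1989.

[12] M. Bellare and J. Rompel, "Randomness-efficient oblivious sampling," *FOCS*, 1994.

[13] M. Kearns, "Efficient noise-tolerant learning from statistical queries," *J. ACM*, 1998.

[14] S. Ben-David and E. Dichterman, "Learning with restricted focus of attention," *J. Comput. Syst. Sci.*, 1998.

[15] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" *SIAM J. Comput.*, 2011.

[16] J. Steinhardt, G. Valiant, and S. Wager, "Memory, communication, and statistical queries," *COLT*, 2016.

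[17] V. Feldman and B. Ghazi, "On the power of learning from k-wise queries," *ITCS*, 2017.

[18] M. Brennan, G. Bresler, S. B. Hopkins, J. Li, and T. Schramm, "Statistical query algorithms and low-degree tests are almost equivalent," *COLT*, 2021.

[19] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich, "Weakly learning DNF and characterizing statistical query learning using Fourier analysis," *STOC*, 1994.

[20] V. Feldman, "A general characterization of the statistical query complexity," *COLT*, 2017.

[21] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," *STOC*, 2022.

[22] N. Alon, O. Goldreich, and Y. Mansour, "Almost k-wise independence versus k-wise independence," *Inform. Process. Lett.*, 2003.

[23] G. Pisier, "Grothendieck's theorem, past and present," *Bull. Amer. Math. Soc.*, 2012.
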